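\documentclass[12pt]{amsart}
\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\RHom}{\operatorname{RHom}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1} }
\newcommand{\mab}[1]{\par\vspace{.1cm}\noindent{\textbf{#1}} }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title[Dynamic Feedback on Closed Manifolds]{Dynamic Feedback on Closed Manifolds: how many states does robustness take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

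\begin{document}

\begin{abstract}
We ask how many states a smooth dynamic feedback needs in order to bring a system on a closed Riemannian manifold $M$ back to rest after any disturbance of $L^1$ norm less than $L$. The system is first-order and fully actuated, with bounded input. The closed loop starts at rest, may measure the velocity, and may evolve on any fibre bundle over $M$. We show that if $M$ is aspherical, one controller works for all $L$, and that otherwise the least number of states grows linearly with $L$. Up to additive constants depending only on $\dim M$, this number lies between the smallest and twice the largest number of conjugate points on a geodesic of length $L$ leaving the equilibrium. On a compact symmetric space it is at least the largest. Twisting the bundle saves at most $\dim M$ states.
\end{abstract}

\maketitle

\section{Introduction}

On a closed manifold $M$, no smooth state feedback makes an equilibrium globally asymptotically stable~\cite{BB}. Belabbas and Ko~\cite{BK} showed that a controller with a connected, finite-dimensional state space $U$ cannot do so either, even when the closed loop evolves on a twisted bundle over $M$. Their argument identifies the cause: $U$ would have the homotopy type of the loop space $\Omega M$, whose homology is too large for a finite-dimensional manifold. This leaves open what a controller with $k$ states \emph{can} achieve, whether more states achieve more, and how much the twist contributes.

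To make these questions quantitative, note that the closed loop need not recover from every state of the bundle, but only from those into which it can be pushed. We thus consider the system
\begin{equation}\label{eq:plant}
\dot x = v + d(t), \qquad v \in T_xM,\quad |v|\le 1,
\end{equation}
with input $v$ and disturbance $d$. We require that the closed loop, started at rest, return to rest after every disturbance of finite duration with $\int |d|\,dt<L$. For a state feedback, this is impossible once $L$ exceeds the diameter of $M$.

We prove that smooth dynamic feedback meets the requirement for every $L$, on every closed manifold, and we determine how the number of controller states must grow. It stays bounded if the universal cover of $M$ is contractible, and it grows linearly in $L$ in all other cases. The growth is governed by the conjugate points of geodesics: on a compact symmetric space, each conjugate point costs between one and two states. A twisted bundle, by contrast, saves at most $\dim M$ states, however large $L$ is.

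Among related works, the closest is~\cite{BK}, and our lower bound starts from a version of its loop space argument for paths of bounded length. Obstructions to state feedback are developed in~\cite{KK,JSJ}, and the topology of the set on which a stabilizing feedback must be discontinuous is studied in~\cite{Bar}. The global obstruction is commonly avoided by switching~\cite{MST}, by adapting the controller to the initial condition~\cite{LCE}, or by giving up a set of measure zero, as in almost global input-to-state stability~\cite{Ang}. The measurement of disturbances by an integral follows~\cite{Son}. These works do not relate the number of controller states to the size of the disturbance. On the topological side, we use the broken geodesics of Morse theory~\cite{Mil}. For finite fundamental groups, the linear relation between the length of loops and the degree of homology classes is due to Gromov~\cite{Gro}. To treat arbitrary fundamental groups, we adapt the depth argument of F\'elix, Halperin, Lemaire and Thomas~\cite{FHLT}.

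In all that follows, $M$ is a closed connected Riemannian manifold of dimension $n\ge1$, with injectivity radius $\inj M$, and $x^*\in M$ is the point to be stabilized.

\section{On disturbances and fibre bundles}

On a twisted bundle, it is meaningless to say that a disturbance moves $x$ and leaves the controller state alone. The effect of a disturbance has to be specified by a \emph{connection}, that is, a smooth family of linear maps $h_z:T_{p(z)}M\to T_zE$ with $dp\circ h_z=\mathrm{id}$.

\begin{definition}[Dynamic feedback]\label{def:df}
A \emph{dynamic feedback} for~\eqref{eq:plant} consists of a smooth fibre bundle $p:E\to M$ with fibre $U$, a connection $h$, a smooth vector field $X$ on $E$ with $|dp(X)|\le1$, and a rest state $z^*\in p^{-1}(x^*)$. Its \emph{order} is $\dim U$. A \emph{disturbed trajectory} is an absolutely continuous solution of
\begin{equation}\label{eq:loop}
\dot z=X(z)+h_z\,d(t),\qquad z(0)=z^*,
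\end{equation}
on a bounded time interval, where $d(t)\in T_{p(z(t))}M$. Its \emph{size} is $\int|d|\,dt$.
\end{definition}

The fibre $U$ is a manifold without boundary, not necessarily compact or connected. In a local trivialization, \eqref{eq:loop} takes the form
\begin{equation}\label{eq:local}
\begin{cases}
\dot x=f(x,u)+d\\
\dot u=g(x,u)+\Gamma(x,u)\dot x.
\end{cases}
\end{equation}
The connection thus lets the controller integrate the measured velocity, as an attitude controller integrates a rate gyro. Theorem~\ref{th:twist} covers the classical case $\Gamma=0$.

\begin{definition}[Margin]\label{def:margin}
A dynamic feedback \emph{has margin $L$}, where $0<L\le\infty$, if $z^*$ is an asymptotically stable equilibrium of $X$ and each disturbed trajectory of size less than $L$ lies in a compact subset of the basin of attraction $\cB$ of $z^*$. We denote by $k(L)$ the least order of a dynamic feedback with margin $L$.
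\end{definition}

In other words, such trajectories do not escape in finite time, and they converge to $z^*$ once the disturbance stops.

\mab{Weak margin.} Following~\cite{BK}, one may ask only that $x$ be stabilized, and let the controller state do as it will. Our main lower bounds hold under an even milder requirement. Let $\mathcal N\subseteq E$ be an open set such that $p(\mathcal N)$ lies in a ball about $x^*$ of radius less than $\inj M$, and such that trajectories of $X$ starting in $\mathcal N$ exist and stay in $\mathcal N$ for all $t\ge0$. Let $\cB$ be the open set of states whose trajectory reaches $\mathcal N$. The feedback has \emph{weak margin $L$} if, for some such $\mathcal N$, each disturbed trajectory of size less than $L$ lies in a compact subset of $\cB$. Margin $L$ implies weak margin $L$.

\section{Statement of the main results.}

Recall that $M$ is \emph{aspherical} if its universal cover is contractible. Let $R>0$ be a number such that no geodesic shorter than $R$ has conjugate endpoints, for instance $R=\inj M$. The first result gives the growth of $k(L)$ on every closed manifold.

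\begin{theorem}\label{th:linear}
\begin{enumerate}
\item If $M$ is aspherical, there is a dynamic feedback of order $4$ with margin $\infty$.
\item If $M$ is not aspherical, there is an $\ell>0$ such that, for all $L>0$,
$$\lfloor L/\ell\rfloor\ \le\ k(L)\ \le\ n\big(\lfloor L/R\rfloor+1\big).$$
\end{enumerate}
\end{theorem}

The second result relates the slope to the geometry. Let $c_-(L)$ and $c_+(L)$ be the smallest and the largest number of conjugate points of $x^*$, counted with multiplicity, in the interior of a geodesic of length $L$ starting at $x^*$.

\begin{theorem}\label{th:conj}
For all $L>0$,
$$c_-(L)-n+1\ \le\ k(L)\ \le\ 2c_+(L)+5n+4.$$
If $M$ is a compact symmetric space, then moreover $k(L)\ge c_+(L)$.
\end{theorem}

The lower bounds in both theorems hold for every dynamic feedback with weak margin $L$. They also apply to every system $\dot x=f(x,v)+d$ with $f$ bounded, since a rescaling of time turns its closed loops into instances of Definition~\ref{def:df} without changing sizes. The upper bounds use full actuation, and we make no claim about the gains they require.

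As examples, consider the unit sphere $S^n$ with $n\ge2$, and $SO(3)$ metrized by the rotation angle. For integers $j\ge0$, the theorems give
\begin{align*}
S^n:&\quad (n-1)j\le k(L)\le n(j+1) &&\text{for } \pi j<L<\pi(j+1),\\
SO(3):&\quad 2j\le k(L)\le 3(j+1) &&\text{for } 2\pi j<L<2\pi(j+1).
\end{align*}
On $SU(N)$ with the Frobenius metric, the geodesic $\exp(it\operatorname{diag}(\lambda_1,\dots,\lambda_N))$ gains two conjugate points whenever $t|\lambda_a-\lambda_b|$, for some $a<b$, passes a positive multiple of $2\pi$. Maximizing $\sum_{a<b}|\lambda_a-\lambda_b|$ over unit vectors yields
\begin{equation}\label{eq:sun}
c_+(L)=\frac{L}{\pi}\sqrt{\frac{N(N^2-1)}{3}}+O(1)\qquad(L\to\infty).
\end{equation}
The cost per unit of margin is therefore of order $N^{3/2}$. The controller of Theorem~\ref{th:linear}, which stores samples of a path, has a cost of order $N^2$.

We do not determine the exact slope of $k(L)$, even for spheres. Spheres of large dimension show that the coefficient $1$ in $k(L)\ge c_+(L)$ cannot be raised uniformly in $M$. The next statement shows that the coefficient $2$ cannot be lowered below $3/2$.

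\begin{proposition}\label{prop:su3}
For $M=SU(3)$, we have $\liminf_{L\to\infty}k(L)/c_+(L)\ge 3/2$.
\end{proposition}

The last result shows that the linear growth depends neither on the twist nor, for disturbances of bounded amplitude, on measuring the velocity.

\begin{theorem}\label{th:twist}
\begin{enumerate}
\item If a dynamic feedback of order $k$ has margin $L$, then so does a dynamic feedback on the trivial bundle $M\times\R^{n+k}$.
\item Fix $D>1$ and count only disturbances with $|d|\le D$. Then the lower bounds of Theorems~\ref{th:linear}(2) and~\ref{th:conj} hold with $(1-1/D)L$ in place of $L$. Their upper bounds are achieved by feedbacks~\eqref{eq:local} on a trivial bundle with Euclidean fibre and $\Gamma=0$.
\end{enumerate}
\end{theorem}

\section{Background on loop spaces and differential topology.}

We collect here the classical results used in the proofs. Let $\cP^L$ be the space of $H^1$ paths $\gamma:[0,1]\to M$ with $\gamma(0)=x^*$ and length less than $L$. We write $e(\gamma)=\gamma(1)$ for the endpoint and $\gamma_s(t)=\gamma(st)$ for the truncation at $s\in[0,1]$. Let $\Omega_y$ be the space of $H^1$ paths from $x^*$ to $y$, and set $\Omega_y^L=\Omega_y\cap\cP^L$. The inclusion of $\Omega_y$ in the corresponding space of continuous paths is a homotopy equivalence. Each of its components is homotopy equivalent to the loop space $\Omega\widetilde M$ of the universal cover.

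\begin{lemma}[Morse theory]\label{lem:morse}
\begin{enumerate}
\item Any compact subset of $\Omega_y^L$ can be deformed, within $\Omega_y^L$, to a compact set of paths of speed at most $\ell$, for some $\ell<L$.
\item There is a dense set of points $y$, called \emph{generic}, with the following property. The space $\Omega^L_y$ is weakly equivalent to a finite CW complex with one cell for each geodesic from $x^*$ to $y$ shorter than $L$. The dimension of the cell is the number of conjugate points on the geodesic. Up to weak equivalence, $\Omega_y$ is obtained from $\Omega_y^L$ by attaching the cells of the other geodesics.
\item If $M$ is a compact symmetric space and $y$ is generic, these cells form a basis of $H_*(\Omega_y;\Z/2)$.
\end{enumerate}
\end{lemma}

For (1), replace the paths by broken geodesics, and allot to each piece a time proportional to its length plus a small constant. The same deformation compares sublevel sets of length with those of energy, for which (2) is proved in~\cite[\S\S15--17]{Mil}. Part (3) is due to Bott and Samelson~\cite{BS}.

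\begin{lemma}[Serre {\cite[Ch.~IV, Proposition 11]{Ser}}]\label{lem:serre}
Let $Y$ be simply connected and $F$ a field. Suppose that $H_m(Y;F)\neq0$ for some $m\ge2$ and that $H_i(Y;F)=0$ for $i>m$. Then for each $q\ge0$, one of the groups $H_{q+1}(\Omega Y;F),\dots,H_{q+m-1}(\Omega Y;F)$ is nonzero.
\end{lemma}

For simply connected $Y$, concatenation makes $H_*(\Omega Y;F)$ a connected graded Hopf algebra. We need the following facts, from~\cite[Theorem 4.4]{MM} and~\cite[Ch.~12]{Mar}.

\begin{lemma}\label{lem:hopf}
A connected graded Hopf algebra over a field is free, as a left and as a right module, over each of its Hopf subalgebras. If it is finite-dimensional, then its free modules are injective, and its elements annihilated by all elements of positive degree are those of top degree.
\end{lemma}

Finally, we will have to recognize Euclidean spaces and straighten balls.

\begin{lemma}\label{lem:euclid}
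\begin{enumerate}
\item The basin of an asymptotically stable equilibrium of a smooth vector field is diffeomorphic to a Euclidean space~\cite{Wil}.
\item A contractible smooth manifold of dimension $a\ge5$, without boundary and simply connected at infinity, is diffeomorphic to $\R^a$. This applies to any product, of dimension $a\geq 5$, of two contractible open manifolds of positive dimension~\cite{Sta}.
\item Two equally oriented smooth embeddings of a closed $a$-ball in an open $a$-ball differ by a compactly supported diffeomorphism of the latter~\cite{Pal}.
\end{enumerate}
\end{lemma}

By (2), a compact contractible polyhedron $K\subset\R^a$ with $a\ge5$ and $\dim K\le a-3$ has arbitrarily small open neighborhoods diffeomorphic to $\R^a$. Indeed, a regular neighborhood of $K$ is contractible. Its boundary is homotopy equivalent to the complement of $K$ in it, which is simply connected by general position.

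\section{Proof of the results}

Two propositions translate the control problem into topology. The first provides the lower bounds. Let $b(L)$ be the supremum of the degrees $q$ for which
$$H_q(\Omega_y^L;F)\longrightarrow H_q(\Omega_y;F)$$
is nonzero for some $y\in M$ and some field $F$.

\begin{proposition}\label{prop:lower}
Suppose that a dynamic feedback has weak margin $L$ for disturbances with $|d|\le D$, where $D>1$. Let $Q\subset\Omega_y$ be a compact set of paths of speed at most $\ell$, with $0<\ell<(1-1/D)L$. Then the inclusion $Q\to\Omega_y$ factors, up to homotopy, through an open subset of $\cB\cap p^{-1}(y)$.

Consequently $\dim U\ge b((1-1/D)L)$, and $\dim U\ge b(L)$ if the amplitude of disturbances is unrestricted.
\end{proposition}

\begin{proof}
Let $\widehat Q=\{\gamma_s:\gamma\in Q,\ 0\le s\le1\}$, which is compact, and let $\tau=\ell/(D-1)$. For $\gamma\in\widehat Q$, we force the system to follow $x(t)=\gamma(t/\tau)$ by solving, over this path,
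$$\dot z=X(z)+h_z\big(\dot x-dp(X(z))\big),\qquad z(0)=z^*.$$
The disturbance $d=\dot x-dp(X(z))$ satisfies $|d|\le \ell/\tau+1=D$, so its size is at most $D\tau<L$. The maximal solution therefore stays in a compact subset of $\cB$ and exists on $[0,\tau]$. Setting $G(\gamma)=z(\tau)$ defines a continuous map $G:\widehat Q\to\cB$ with $p\circ G=e$.

Let $O$ be an open neighborhood of $G(\widehat Q)$ with compact closure in $\cB$. The flow of $X$ carries $O$ into $\mathcal N$ in a uniform time, and $p(\mathcal N)$ contracts to $x^*$ in $M$. Hence there is a continuous family of paths $\lambda_z$, $z\in O$, from $x^*$ to $p(z)$. For $\gamma\in Q$, consider the concatenation
$$\lambda_{G(\gamma_s)}*\gamma|_{[s,1]},\qquad 0\le s\le1.$$
At $s=0$ it is $\alpha*\gamma$, where the loop $\alpha$ does not depend on $\gamma$. At $s=1$ it is $\lambda_{G(\gamma)}$, up to reparametrization. The inclusion of $Q$ is thus homotopic to $\gamma\mapsto\alpha^{-1}*\lambda_{G(\gamma)}$, which factors through $O\cap p^{-1}(y)$.

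This set is a manifold of dimension $\dim U$, so it has no homology in higher degrees. By Lemma~\ref{lem:morse}(1), each homology class of $\Omega_y^{(1-1/D)L}$ is carried by some $Q$ as above. Each class of $\Omega_y^L$ is too, once $D$ is large enough.
\end{proof}

The second proposition frees the constructions from local triviality. Definitions~\ref{def:df} and~\ref{def:margin} make sense for any submersion $P:W\to M$ in place of a bundle. We call such data a \emph{model} if $W$ is diffeomorphic to a Euclidean space and is the basin of $z^*$. A \emph{radial model of margin $L$} is a model with the following two properties:
\begin{itemize}
\item $W$ is a convex open subset of a Euclidean space, $z^*=0$, and $X(w)=-\varphi(w)w$ with $\varphi>0$;
\item a single compact subset of $W$ contains all disturbed trajectories of size less than $L$.
\end{itemize}
In our constructions $\varphi$ is arbitrary, and we take it small enough that $|dP(X)|\le1$.

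\begin{proposition}\label{prop:model}
A model with margin $L$ yields a dynamic feedback with margin $L$ on the trivial bundle $M\times W$. A radial model of margin $L$ also yields, for each $D>1$, one with $\Gamma=0$ that has margin $L$ for disturbances with $|d|\le D$.
\end{proposition}

\begin{proof}
Fix $0<r<\inj M$. For $(x,u)\in M\times W$, put $y=P(u)$ and $\rho=\dist(x,y)$. Let $\chi$ be a smooth function of $\rho$ with values in $[0,1]$, equal to $1$ for $\rho\le r$ and supported in $\rho<\inj M$. Let $\Pi$ be the parallel transport from $y$ to $x$ along the shortest geodesic. For $\Lambda>0$ and $s\in\{0,1\}$, consider
$$
\begin{cases}
\dot x=\chi\,\Pi\,dP(X(u))+d\\
\dot u=X(u)+\chi\,h_u\big(\Lambda\exp_y^{-1}x+s\,\Pi^{-1}d\big).
\end{cases}
$$
For $0<\rho\le r$, the first variation formula gives $\dot\rho\le-\Lambda\rho+(1-s)|d|$. When $d=0$, $\rho$ thus decays exponentially and $\dot u=X(u)+O(\rho)$. The equilibrium $(x^*,z^*)$ of this cascade is asymptotically stable.

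For $s=1$, we have $\rho=0$ along every disturbed trajectory. Then $u$ is a disturbed trajectory of the model, with the same disturbance. As the graph of $P$ lies in the basin of $(x^*,z^*)$, the first claim follows.

For $s=0$, we have $\Gamma=0$. Take $\Lambda>D/r$. If $|d|\le D$, then $\rho$ stays below $r$, and $\int\Lambda\rho\le\int|d|$ on every interval $[0,T]$. Hence $u$ is a disturbed trajectory of the model, with disturbance $\Lambda\exp_y^{-1}x$ and size less than $L$. It stays in a fixed compact set for all time. After $d$ stops, $\rho\to0$ and $\frac{d}{dt}|u|\le-c|u|+C\rho$ for constants $c,C>0$. Thus $(x,u)\to(x^*,0)$.
\end{proof}

It now suffices to bound $b(L)$ from below and to build radial models of small dimension.

\subsection{Proof of Theorem~\ref{th:linear}}

Suppose first that $M$ is aspherical. The bundle $E=\widetilde M\times\R^4\to M$ has a $4$-dimensional fibre, and $E$ is diffeomorphic to $\R^{n+4}$ by Lemma~\ref{lem:euclid}(2). So $E$ carries a vector field $X$ with a globally asymptotically stable equilibrium over $x^*$. Rescale $X$ so that $|X|\le1$ in the product metric, which is complete, and let $h$ be the isometric lift tangent to $\widetilde M$. A disturbed trajectory of finite size has finite length, so it lies in a compact subset of $E=\cB$. This proves (1). We prove the two bounds in (2) separately.

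\mab{Obstruction to sublinear growth.} The key fact is the following. It requires no finiteness of the homology of $Y$, which matters because $\widetilde M$ may be noncompact.

\begin{lemma}\label{lem:fg}
Let $Y$ be a simply connected, countable, finite-dimensional CW complex that is not contractible. Then, for some field $F$, the algebra $A=H_*(\Omega Y;F)$ has a finitely generated subalgebra of infinite dimension.
\end{lemma}

\begin{proof}
Since $Y$ is simply connected and not contractible, it has nonzero reduced homology over some field $F$. By Lemma~\ref{lem:serre}, $A$ is nonzero in arbitrarily high degrees.

Assume that all finitely generated subalgebras of $A$ are finite-dimensional. Any finite subset of $A$ lies in a finite-dimensional graded subcoalgebra, and such a subcoalgebra generates a Hopf subalgebra. Since $A$ has a countable basis, it is the union of finite-dimensional Hopf subalgebras $A_1\subseteq A_2\subseteq\cdots$. Their top degrees $t_i$ tend to infinity.

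Let $N$ be a free $A$-module concentrated in nonnegative degrees. By Lemma~\ref{lem:hopf},
$$\Ext^s_A(A\otimes_{A_i}F,N)=\Ext^s_{A_i}(F,N)$$
vanishes for $s>0$. For $s=0$ it is a subspace $S_i\subseteq N$ concentrated in degrees at least $t_i$. As $F$ is the colimit of the modules $A\otimes_{A_i}F$, there is an exact sequence
$$0\to\bigoplus_iA\otimes_{A_i}F\xrightarrow{\,1-\mathrm{shift}\,}\bigoplus_iA\otimes_{A_i}F\to F\to0.$$
In each degree only finitely many $S_i$ are nonzero, so $1-\mathrm{shift}$ induces a bijection of $\prod_iS_i$. We conclude that
\begin{equation}\label{eq:ext}
\Ext_A^s(F,N)=0\quad\text{for all } s\ge0.
\end{equation}

Now let $\mathcal A=C_*(\Omega Y;F)$ be the chain algebra of Moore loops, and let $C$ be a differential graded $\mathcal A$-module whose homology is such a module $N$. Computing $\RHom_{\mathcal A}(F,C)$ with an Eilenberg--Moore resolution of $F$~\cite[\S20]{FHT} gives a complex with a complete exhaustive filtration, whose $E_2$ term is~\eqref{eq:ext}. This complex is therefore acyclic~\cite[Theorem 5.5.11]{Wei}.

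Filter the Moore path space $PY$ by the preimages of the skeleta of $Y$. This gives a \emph{finite} filtration of $C_*(PY;F)$ by $\mathcal A$-submodules. The homology of the $j$th quotient is the free $A$-module on the $j$-cells of $Y$. Hence $\RHom_{\mathcal A}(F,C_*(PY;F))$ is acyclic. But $PY$ is contractible, so this complex is equivalent to $\RHom_{\mathcal A}(F,F)$, in which the identity is a nonzero class. This is a contradiction.
\end{proof}

If $M$ is not aspherical, apply Lemma~\ref{lem:fg} to $\widetilde M$. Choose finitely many homogeneous generators of positive degree for the subalgebra. They are represented by cycles in $\Omega^\ell_{x^*}$ for some $\ell$. For each $j\ge1$, some product of $j$ generators is nonzero, since the subalgebra would otherwise be finite-dimensional. This product has degree at least $j$ and is represented in $\Omega_{x^*}^{j\ell}$. Thus $b(L)\ge\lfloor L/\ell\rfloor$, and Proposition~\ref{prop:lower} gives the lower bound.

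\mab{A controller that stores a broken geodesic.} Let $N=\lfloor L/R\rfloor+1$. Choose $L_1$ with $L<L_1<NR$, and a positive even integer $q$ with $L_1N^{1/q-1}<R$. On $(\R^n)^N$, consider the norm
$$V(w)=N^{1-1/q}\big(|w_1|^q+\cdots+|w_N|^q\big)^{1/q},$$
and let $W=\{V<L_1\}$. On $W$ we have $|w_i|<R$ for all $i$.

To $w\in W$ we associate a broken geodesic starting at $x^*$. Its $i$th piece lasts unit time and has velocity $w_i$ in an orthonormal frame that is parallel transported from $x^*$. Let $x_i$ be the end of the $i$th piece. No piece has conjugate endpoints, so the differential of $w\mapsto(x_1,\dots,x_N)$ is block triangular and invertible. In particular, $P(w)=x_N$ is a submersion with $P(0)=x^*$.

Fix $\varepsilon>0$ with $\varepsilon+(1+\varepsilon)L<L_1$. We claim that near each $w\ne0$ there is a connection with $\|dV\circ h\|<1+\varepsilon$.

\xc{Case 1: $dV$ does not vanish on $\ker dP$ at $w$.} Take a local vertical field $Z$ with $dV(Z)=1$ and any connection $h'$. Then $h=h'-Z\,(dV\circ h')$ satisfies $dV\circ h=0$.

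\xc{Case 2: $dV$ vanishes on $\ker dP$ at $w$.} Varying $x_i$ for $i<N$ gives $|w_i|^{q-2}w_i=|w_{i+1}|^{q-2}w_{i+1}$. So all the $w_i$ are equal, and the geodesic is unbroken. At such a point $dV=d\sum_i|w_i|=\langle\nu,dP(\cdot)\rangle$, where $\nu$ is the unit tangent at the endpoint. Hence $\|dV\circ h\|=1$ at $w$ for every connection.

\vspace{.1cm}
The inequality is convex in $h$, so a partition of unity gives a connection on $W$ that satisfies it on $\{V\ge\varepsilon\}$. A radial field decreases $V$. Along a disturbed trajectory we thus have $\dot V\le(1+\varepsilon)|d|$ wherever $V\ge\varepsilon$. Trajectories of size less than $L$ remain in the compact set $\{V\le\varepsilon+(1+\varepsilon)L\}$. This is a radial model of margin $L$ and dimension $nN$, and Proposition~\ref{prop:model} concludes the proof.

\subsection{Proof of Theorem~\ref{th:conj}}

We again start with the lower bounds.

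\mab{Obstruction from conjugate points.} We show that $b(L)\ge c_-(L)-n+1$, and may assume that $c_-(L)\ge n$. Then no geodesic of length $L$ starting at a lift of $x^*$ is minimizing in $\widetilde M$, so $\widetilde M$ is closed and $n\ge2$. By Lemma~\ref{lem:serre}, $H_q(\Omega_y;\Z/2)\neq0$ for some $q$ with $c_-(L)-n<q<c_-(L)$. For generic $y$, the space $\Omega_y$ is obtained from $\Omega_y^L$ by attaching cells of dimension at least $c_-(L)$. So this homology comes from $\Omega_y^L$, as required.

Now let $M$ be a compact symmetric space. Take a geodesic of length $L$ with $c_+(L)$ interior conjugate points. Shorten it slightly, so that it keeps them all and its endpoints are not conjugate. Nearby geodesics have the same number of conjugate points, and their endpoints fill an open set, so one of them ends at a generic point. Lemma~\ref{lem:morse}(3) gives $b(L)\ge c_+(L)$. In both cases, Proposition~\ref{prop:lower} applies.

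\mab{A controller that compresses its memory.} The controller of Theorem~\ref{th:linear} records every direction in which a path can vary. We now discard, after each short step, all the directions that Morse theory allows us to. Two lemmas are needed. The first performs the compression, and the second realizes it by a diffeomorphism.

\begin{lemma}\label{lem:compress}
Let $K$ be a compact polyhedron, $\beta:K\to\cP^s$ a continuous map, and $\delta>0$. There are a compact contractible polyhedron $K'$ of dimension at most $c_+(s+\delta)+n+1$ and continuous maps $g:K\to K'$ and $\beta':K'\to\cP^{s+\delta}$ such that $\dist(e\beta'g,e\beta)<\delta$ on $K$.
\end{lemma}

\begin{proof}
Put $c=c_+(s+\delta)$ and choose $\mu>0$ with $2(n+1)\mu<\min(\delta,\inj M)$. Triangulate $M$ with simplices of diameter less than $\mu/4$. For each closed simplex $\sigma$, choose a generic point $y_\sigma$ at distance less than $\mu/2$ from all points of $\sigma$. Set $\mu_\sigma=(\dim\sigma+1)\mu$, and let $\cP_\sigma$ be the set of paths $\gamma$ from $x^*$ with
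$$\dist(e(\gamma),y_\sigma)<\mu_\sigma\quad\text{and}\quad \operatorname{length}(\gamma)+\dist(e(\gamma),y_\sigma)<s+\mu_\sigma.$$
If $\tau$ is a proper face of $\sigma$, then $\dist(y_\tau,y_\sigma)<\mu$, and so $\cP_\tau\subseteq\cP_\sigma\subseteq\cP^{s+\delta}$. Prolonging a path along the shortest geodesic towards $y_\sigma$ preserves both inequalities. Hence $\cP_\sigma$ is homotopy equivalent to $\Omega_{y_\sigma}^{s+\mu_\sigma}$. By Lemma~\ref{lem:morse}(2), there is a weak equivalence $Z_\sigma\to\cP_\sigma$ from a compact, possibly empty, polyhedron of dimension at most $c$.

By induction on $\dim\sigma$, we build a polyhedron $Y=\bigcup_\sigma Y_\sigma$ and a map $\beta':Y\to\cP^{s+\delta}$ such that $Y_\sigma\cap Y_\tau=Y_{\sigma\cap\tau}$, $\dim Y_\sigma\le c+\dim\sigma$, and $\beta':Y_\sigma\to\cP_\sigma$ is a weak equivalence. Let $Y_{\partial\sigma}$ be the union of the $Y_\tau$ over the proper faces of $\sigma$. The map $\beta':Y_{\partial\sigma}\to\cP_\sigma$ factors up to homotopy through a piecewise linear map $Y_{\partial\sigma}\to Z_\sigma$. Let $Y_\sigma$ be the simplicial mapping cylinder of the latter, and extend $\beta'$ over it using the homotopy. This completes the induction.

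Next, subdivide $K$ and take a simplicial approximation of $e\beta:K\to M$. Let $K_\sigma$ be the preimage of $\sigma$ under this approximation. It is a subcomplex, and $\beta(K_\sigma)\subseteq\cP_\sigma$. We construct $g:K\to Y$ with $g(K_\sigma)\subseteq Y_\sigma$, together with a homotopy from $\beta$ to $\beta'g$ that keeps each $K_\sigma$ in $\cP_\sigma$. If both are given over the proper faces of $\sigma$, they extend over $K_\sigma$ by the homotopy extension and lifting property~\cite[Ch.~10, \S3]{May} of the weak equivalence $Y_\sigma\to\cP_\sigma$.

On $K_\sigma$, both $e\beta$ and $e\beta'g$ lie within $\mu_\sigma<\delta/2$ of $y_\sigma$. Finally, let $K'$ be the cone on $Y$, and extend $\beta'$ to it by truncating paths.
\end{proof}

\begin{lemma}\label{lem:diffeo}
Let $Z\subset\R^a$ be a compact polyhedron with $a\ge2\dim Z+2$. Then every continuous map $g:Z\to\R^a$ is a uniform limit of restrictions of diffeomorphisms of $\R^a$.
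\end{lemma}

\begin{proof}
We may assume that $g$ is linear on the simplices of a triangulation of $Z$. Such maps form a finite-dimensional vector space. The injective ones are those sending disjoint simplices to disjoint sets, and they form an open subset. A noninjective one sends some set of at most $2\dim Z+2$ vertices to affinely dependent points, which is an algebraic condition of codimension at least $a-2\dim Z\ge2$. The injective maps are therefore dense and form a connected set. Choose a smooth path $g_t$, $0\le t\le1$, of them, from the inclusion to a map close to $g$.

In barycentric coordinates, the difference of two distinct points $z,z'\in Z$ is a multiple of the difference of two points in disjoint simplices. By compactness, it follows that
$$|\dot g_t(z)-\dot g_t(z')|\le C|g_t(z)-g_t(z')|$$
with $C$ independent of $t,z,z'$. Thus $(t,g_t(z))\mapsto\dot g_t(z)$ is Lipschitz, and it extends to a bounded Lipschitz time-dependent vector field on $\R^a$. The time-one map of this field restricts to $g_1$ on $Z$. By Gronwall's inequality, the time-one maps of its mollifications converge to it uniformly, and they are diffeomorphisms.
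\end{proof}

We now build the model. Choose $0<r<\inj M$ and an integer $N$ with $(N-1)r<L<Nr$. Then choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
(N-1)r+N\delta\le L<N(r-\delta).
\end{equation}
Let $\Delta\subset\R^n$ be the closed ball of radius $r$, and set
$$m=c_+(L)+n+1,\qquad a=2(m+n)+2.$$

\xc{Step 1: a chain of memories.} We define compact contractible polyhedra $K_i$ and maps $\beta_i:K_i\to\cP^{ir+(i+1)\delta}$, for $0\le i\le N-1$, starting with a point and the constant path. Put $q_i=e\beta_i$. As $K_i$ is contractible, there is a continuous family of linear isometries $F_i(w):\R^n\to T_{q_i(w)}M$. Appending to $\beta_i(w)$ the geodesic with initial velocity $F_i(w)v$ gives a family of paths parametrized by $(w,v)\in K_i\times\Delta$. For $i<N-1$, Lemma~\ref{lem:compress} provides $K_{i+1}$, $\beta_{i+1}$ and $g_i:K_i\times\Delta\to K_{i+1}$ with
\begin{equation}\label{eq:step}
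\dist\big(q_{i+1}(g_i(w,v)),\ \exp(F_i(w)v)\big)<\delta .
\end{equation}
By~\eqref{eq:delta}, every $K_i$ has dimension at most $m$.

Embed each $K_i$ piecewise linearly in $\R^{a-n}\times\{0\}\subset\R^a$. Extend $F_i$, viewed as a map into the orthonormal frame bundle of $M$, to a neighborhood of $K_i$ in $\R^{a-n}$. Replace it by a smooth approximation, and $q_i$ by the base point of this approximation, so that the strict inequalities~\eqref{eq:step} persist. We keep $F_0$ constant. We regard $F_i$ and $q_i$ as functions of $w\in\R^a$ that do not depend on the last $n$ coordinates. Where $\dist(x,q_i(w))<\inj M$, define
$$v_i(x,w)=F_i(w)^{-1}\exp_{q_i(w)}^{-1}x\in\R^n .$$

\xc{Step 2: transitions.} By downward induction on $i$, we choose open neighborhoods $O_i$ of $K_i$ in $\R^a$, each diffeomorphic to $\R^a$ and contained in the domain of $F_i$. Arbitrarily small ones exist by the remark following Lemma~\ref{lem:euclid}. Write
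$$T_i=\{(x,w)\in M\times O_i:\ \dist(x,q_i(w))\le r\},$$
and let $T_i'$ be the open subset on which this distance is less than $\delta$. Take any $O_{N-1}$. Given $O_{i+1}$, apply Lemma~\ref{lem:diffeo} to an extension of $g_i$ to $K_i\times[-r,r]^n\subset\R^a$. This gives a diffeomorphism $\Phi_i$ of $\R^a$ that is close to $g_i$ on $K_i\times\Delta$. Define
$$\Psi_i(x,w)=\big(x,\ \Phi_i(w+(0,v_i(x,w)))\big).$$
This map is an open embedding over $M$, because $v_i$ does not depend on the last $n$ coordinates of $w$. If $w\in K_i$ and $x=\exp(F_i(w)v)$ with $v\in\Delta$, then $\Psi_i(x,w)=(x,\Phi_i(w,v))$. By~\eqref{eq:step} and compactness, all these points lie in $T'_{i+1}$ when $\Phi_i$ is close enough to $g_i$. We may then choose $O_i$ so small that $\Psi_i(T_i)\subseteq T'_{i+1}$.

\xc{Step 3: nested balls.} Choose diffeomorphisms $\theta_i:O_i\to\R^a$, with $\theta_0(K_0)=0$. Then $\xi_i=(\theta_i,v_i)$ is a diffeomorphism from $T_i$ to $\R^a\times\Delta$. Set
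$$B_i=\{|\xi_i|\le r\},\qquad B_i'=\{|\xi_i|<\delta\}.$$
The set $\Psi_i(B_i)$ is a compact subset of $T'_{i+1}$. After multiplying $\theta_{i+1}$ by a small constant, it lies in $B'_{i+1}$. We do this for $i=0,1,\dots$ in turn. Through the maps $\Psi_i$, we obtain nested balls of dimension $a+n$,
$$B_0\subset B_1'\subset B_1\subset\cdots\subset B'_{N-1}\subset B_{N-1},$$
on which the projection $P(x,w)=x$ is a well-defined submersion.

There is a diffeomorphism $\eta$ from $B_{N-1}$ onto a round ball that equals a linear similarity of $\xi_i$ on each shell $\Sigma_i=B_i\setminus B_i'$, and a linear similarity of $\xi_0$ on all of $B_0$. Indeed, start with $\eta=\xi_{N-1}$. If $\eta$ is a linear similarity of $\xi_{i+1}$ on $B_{i+1}$, then Lemma~\ref{lem:euclid}(3) lets us modify it inside $B'_{i+1}$ so that it is a linear similarity of $\xi_i$ on $B_i$. We use $\eta$ to identify the interior $W$ of $B_{N-1}$ with a round open ball. Then $P(0)=x^*$, and a radial field decreases $|\xi_i|$ on $\Sigma_i$.

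\xc{Step 4: the margin.} The shells are disjoint compact sets. So there is a connection on $W$ that agrees on each $\Sigma_i$ with the connection of the product $M\times O_i$, which keeps $w$ fixed. Since
$$|\xi_i|^2=|\theta_i(w)|^2+\dist(x,q_i(w))^2,$$
the function $|\xi_i|$ is $1$-Lipschitz in $x$ for fixed $w$. A disturbed trajectory therefore satisfies $\frac{d}{dt}|\xi_i|\le|d|$ while it is in $\Sigma_i$, and crossing a shell outwards adds at least $r-\delta$ to its size. To reach the level $|\xi_{N-1}|=t\in(\delta,r)$, it needs size at least $(N-1)(r-\delta)+t-\delta$. By~\eqref{eq:delta}, this exceeds $L$ when $t$ is close to $r$. All disturbed trajectories of size less than $L$ thus lie in one compact subset of $W$.

\vspace{.1cm}
We have built a radial model of margin $L$ and dimension $a+n=2c_+(L)+5n+4$. Proposition~\ref{prop:model} concludes the proof.

\subsection{Proof of Proposition~\ref{prop:su3}}

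Put $\ell=2\sqrt2\,\pi$. By~\eqref{eq:sun}, $c_+(L)=8L/\ell+O(1)$. It thus suffices to show that, for $j\ge1$, a dynamic feedback of order $k$ with margin $L>j\ell$ has $k\ge12j$. We use cohomology with coefficients in $\Z/2$.

For two rank-one orthogonal projectors $\Pi,\Pi'$ of $\mathbb C^3$, the loop
$$t\mapsto\exp(2\pi it\,\Pi)\exp(-2\pi it\,\Pi')$$
lies in $SU(3)$ and has speed $2\pi|\Pi-\Pi'|\le\ell$. Take $x^*$ to be the identity. Concatenating $j$ such loops gives a map from $Q=(\mathbb CP^2)^{2j}$ to loops of speed at most $j\ell$. Its composite with the Bott map $\Omega SU(3)\to BU$ classifies a sum, with signs, of the $2j$ tautological line bundles. The total Chern class of this sum is $\prod_i(1+a_i)^{\pm1}$, where $a_i$ generates $H^2$ of the $i$th factor. In particular, $c_{2j}$ contains the monomial $a_1\cdots a_{2j}$.

The total normal Stiefel--Whitney class of $Q$ is $\bar w=\prod_i(1+a_i)^{-3}=\prod_i(1+a_i)$. Hence $\bar w_{4j}=a_1\cdots a_{2j}$, and
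$$\langle \bar w_{4j}\,c_{2j},[Q]\rangle=1 .$$

By Proposition~\ref{prop:lower}, our family of loops factors up to homotopy through a map $G:Q\to O$, with $O$ open in $\cB\cap p^{-1}(x^*)$. So $c_{2j}=G^*y$ for some $y\in H^{4j}(O)$. The $k$-manifold $O$ is parallelizable, since its tangent bundle is the restriction of $\ker dp$ and $\cB$ is contractible. The Gysin class $G_!(1)\in H_c^{k-8j}(O)$ thus satisfies $\Sq G_!(1)=G_!(\bar w)$, by the Riemann--Roch formula for Steenrod squares~\cite{AH}. Therefore
$$\big\langle \Sq^{4j}G_!(1)\smile y,\ [O]\big\rangle=\langle \bar w_{4j}\,c_{2j},[Q]\rangle=1 .$$
As $\Sq^{4j}$ vanishes on classes of degree less than $4j$, we get $k-8j\ge4j$.

\subsection{Proof of Theorem~\ref{th:twist}}

By Lemma~\ref{lem:euclid}(1), the basin $\cB$ of a dynamic feedback of order $k$ with margin $L$ is diffeomorphic to $\R^{n+k}$. The restriction of the feedback to $\cB$ is a model with margin $L$, and (1) follows from Proposition~\ref{prop:model}.

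The lower bounds of Theorems~\ref{th:linear}(2) and~\ref{th:conj} were proved as lower bounds on $b(L)$, and the upper bounds were proved by constructing radial models. Part (2) thus follows from Propositions~\ref{prop:lower} and~\ref{prop:model}.

\end{document}
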